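\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\sign}{sign}

\title{\Large Simpler Proofs of Three Complexity Results for\\ Verification of Binarized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This paper is about the cost of verifying \emph{Binarized Neural Networks} (BNNs)~\cite{bnn}, in which every hidden neuron outputs $+1$ or $-1$. Goyal and Dutta~\cite{gd} state three theorems on this subject: satisfiability is NP-complete, detecting a non-uniform occlusion that changes the label is NP-complete, and robustness under uniform occlusion can be decided in polynomial time. Their hardness proofs simulate a Boolean formula gate by gate, as do the earlier ones of Cheng et al.~\cite{cheng} and Baluta et al.~\cite{baluta}. On real inputs, such a simulation needs an additional device that turns pixels into bits. This is a thresholding layer in~\cite{gd}, and a discretization gadget in the corresponding proofs for ReLU networks~\cite{katz,sl,nguyen}.

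We reprove all three theorems without gate gadgets and without discretization. Both hardness results come from one network, which counts the arcs $(u,v)$ of a digraph that satisfy $x_u<x_v$. First, on binary inputs this count is the size of a cut. The known proofs for satisfiability are already short, so the saving here is modest. Second, on real inputs the same count is the size of an acyclic set of arcs. A single hidden layer of comparisons thus replaces the thresholding, NOT and OR stages of~\cite{gd}, and the original image can be taken to be blank. Third, for uniform occlusion we keep the breakpoint idea of~\cite{gd}, but replace its three lemmas, its corollary and its induction on depth by one observation about the first hidden layer. The same observation gives membership in NP for the second problem. The proofs also close three gaps in~\cite{gd}, which we point out below.

The layer of comparisons has a close precedent. Froese, Grillo and Skutella~\cite{fgs} use ReLU neurons $\max(0,x_u-x_v)$, and relate them to acyclic arc sets and to cuts, in hardness proofs for injectivity and verification. Reading arcs as inequalities is also folklore in work on maximum feasible subsystems (see~\cite{ak}). What we add is that with the sign activation this layer counts arcs exactly, so nothing else has to be built. The vertex argument that we use for membership in NP is standard; compare~\cite{sl}.

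The next section fixes the model and states the classical results that we use. We then treat the three problems in turn and end with an example.

\section{Background}

\subsection{Binarized Neural Network Classifiers}

A BNN $\Psi$ is a layered feedforward network with input $x\in\mathbb{R}^n$. Each hidden neuron applies
\[
\sign(s)=\begin{cases}+1,&s\ge 0,\\-1,&s<0\end{cases}
\]
to an affine function of the preceding layer. The label is the ARGMAX of the affine output scores, with a fixed rule for ties. With two classes, it may instead be the sign of a single score. All numbers in an instance are rationals written in binary, so a forward pass on a rational input takes polynomial time.

Our upper bounds allow any depth and arbitrary rational weights and biases. Our lower bounds use one hidden layer, weight $\pm1$ on every connection that is present, and one bias per layer.

Let $f_1,\dots,f_N$ be the affine pre-activations of the first hidden layer.\footnote{If there is no hidden layer, let the $f_j$ be the differences of all ordered pairs of scores, or the single score if there is only one.} The later layers see only the signs of these functions. Hence
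\begin{equation}\label{eq:pattern}
\sign f_j(y)=\sign f_j(z)\ \text{ for all } j
\quad\Longrightarrow\quad \Psi(y)=\Psi(z).
\end{equation}

\subsection{Images and Occlusion}

An image is a vector $x\in\mathbb{R}^n$ whose coordinates, the pixels, are arranged in a rectangular grid. A \emph{window} $O$ is an axis-aligned block of pixels of a prescribed size $w\times h$. There are at most $n$ windows. An occlusion of $x$ changes the pixels of one window and keeps all the others.

In a \emph{non-uniform} occlusion, each pixel of $O$ receives its own real value in $[0,255]$. In a \emph{uniform} occlusion, the pixels of $O$ receive a common colour $c\in\mathbb{R}$, and we write $x^{O,c}$ for the result.

\subsection{Robustness}

We call $\Psi$ \emph{robust} at $x$, for one of these two kinds of occlusion, if every occlusion of $x$ of that kind has the label $\Psi(x)$.

\subsection{Two NP-Complete Problems}

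The following textbook problems take the place of SAT. In each, $k$ is a positive integer given in the input.
\begin{itemize}
\item \textsc{Simple Max Cut}~\cite{gjs}: given a simple graph $(V,E)$, can $V$ be split into two parts with at least $k$ edges between them?
\item \textsc{Acyclic Subgraph}~\cite{karp}: given a loopless digraph $(V,A)$, is there a set of at least $k$ arcs that contains no directed cycle? This is Karp's \textsc{Feedback Arc Set} with $|A|-k$ deletions allowed.
\end{itemize}

\section{Computational Complexity Results}

\subsection{Problem 1: Satisfiability for BNNs}

\begin{definition}[BNN-SAT]
The input is a BNN $\Psi$ with labels $\pm1$. The question is whether $\Psi(x)=+1$ for some $x\in\{-1,+1\}^n$.
\end{definition}

\subsubsection*{Membership in NP}

The vector $x$ is a certificate, and one forward pass checks it.

\subsubsection*{NP-Hardness Proof}

\paragraph{Reduction Construction}
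For a loopless digraph $D=(V,A)$ and a positive integer $k$, define
\[
\Psi_{D,k}(x)=\sign\Bigl(|A|-2k-\sum_{(u,v)\in A}\sign(x_u-x_v)\Bigr),
\qquad x\in\mathbb{R}^V .
\]
This BNN has one hidden neuron per arc and can be written down in polynomial time. Say that an arc $(u,v)$ \emph{rises} in $x$ if $x_u<x_v$. When exactly $r$ arcs rise, the sum equals $|A|-2r$ and the output is $\sign(2r-2k)$. So, for every real $x$,
\begin{equation}\label{eq:count}
\Psi_{D,k}(x)=+1\iff\text{at least $k$ arcs rise in $x$.}
\end{equation}
Given an instance $(V,E,k)$ of \textsc{Simple Max Cut}, form $D$ by replacing each edge with two opposite arcs, and output $\Psi_{D,k}$.

\paragraph{Correctness of Reduction}
A vector $x\in\{-1,+1\}^V$ is a split of $V$ into two parts. An edge between the parts gives exactly one rising arc, and any other edge gives none. By~\eqref{eq:count}, the network outputs $+1$ exactly on the splits that cut at least $k$ edges. We have proved the following.

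\begin{theorem}
BNN-SAT is NP-complete.
\end{theorem}

\subsection{Problem 2: Robustness under Non-Uniform Occlusion}

\begin{definition}[NUOP]
The input is a BNN $\Psi$ with labels $\pm1$, an image $x$ and a window size. The question is whether some non-uniform occlusion $y$ of $x$ has $\Psi(y)\ne\Psi(x)$.
\end{definition}

\subsubsection*{Membership in NP}

Let $y$ be such an occlusion, with window $O$. Its pixels are arbitrary reals, so we look for a short rational substitute. Consider the pairs $(z,t)$ in which $z$ is a non-uniform occlusion of $x$ with window $O$, $0\le t\le1$, and for every $j$
\[
f_j(z)\ge0\ \text{ if } f_j(y)\ge0,
\qquad\qquad
f_j(z)\le -t\ \text{ if } f_j(y)<0 .
\]
These pairs form a bounded polytope. It contains $(y,t)$ for small $t>0$, so it has a vertex $(z,t)$ with $t>0$. By~\eqref{eq:pattern}, $\Psi(z)=\Psi(y)\ne\Psi(x)$.

A vertex is the unique solution of some of the defining constraints taken as equations. Their coefficients come from the instance, since $y$ only selects which constraints appear. By Cramer's rule, $z$ is therefore rational and has polynomial bit length. The certificate is $(O,z)$, and the verifier checks that $z$ is an occlusion of $x$ with window $O$ and that $\Psi(z)\ne\Psi(x)$.

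\subsubsection*{NP-Hardness Proof}

\paragraph{Reduction Construction}
Given an instance $(D,k)$ of \textsc{Acyclic Subgraph} on $n$ vertices, output the network $\Psi_{D,k}$, the all-zero $1\times n$ image, and the window size that covers the whole image.

\paragraph{Correctness of Reduction}
No arc rises in the zero image, so its label is $-1$. (In~\cite{gd}, an image with this label is assumed rather than constructed.) By~\eqref{eq:count}, the network fails to be robust exactly when at least $k$ arcs rise in some $y\in[0,255]^n$.

The arcs that rise in $y$ contain no directed cycle, because $y$ cannot increase strictly all the way around a cycle. Conversely, an acyclic set of arcs has a topological order $v_1,\dots,v_n$, and all its arcs rise when $y_{v_i}=i/n$. Hence the network fails to be robust if and only if $(D,k)$ is a yes-instance.

\begin{theorem}
NUOP is NP-complete. Equivalently, deciding robustness under non-uniform occlusion is coNP-complete.
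\end{theorem}

Both proofs also apply to the pixel range $[-\epsilon,\epsilon]$ mentioned in~\cite{gd}, for any rational $\epsilon>0$. In the reduction, take $y_{v_i}=\epsilon i/n$.

\subsection{Problem 3: Robustness under Uniform Occlusion}

\begin{theorem}\label{th:uniform}
Given a BNN $\Psi$ with any number of classes, an image $x$ and a window size, one can decide in polynomial time whether $\Psi(x^{O,c})=\Psi(x)$ for all windows $O$ and all colours $c\in\mathbb{R}$.
\end{theorem}

\subsubsection*{Proof of Polynomial-Time Solvability}

Fix a window $O$. Each $f_j(x^{O,c})$ is an affine function $m_jc+q_j$ of the colour. Let $r_1<\dots<r_s$ be the elements of
\[
\{0\}\cup\{-q_j/m_j : m_j\ne0\},
\]
where $0$ only serves to make the set nonempty. Removing these points from $\mathbb{R}$ leaves $s+1$ open intervals. On each interval every $\sign(m_jc+q_j)$ is constant, so by~\eqref{eq:pattern} the label is constant. It therefore suffices to test the points $r_i$ and one colour from each interval.

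\paragraph{The Algorithm}
For every window $O$, compute $r_1,\dots,r_s$ and evaluate $\Psi(x^{O,c})$ at the colours
\[
r_1-1,\quad r_1,\quad \frac{r_1+r_2}{2},\quad r_2,\quad\dots,\quad
\frac{r_{s-1}+r_s}{2},\quad r_s,\quad r_s+1 .
\]
Answer ``robust'' if and only if every label obtained equals $\Psi(x)$.

\paragraph{Complexity Analysis}
There are at most $n$ windows. For each, the numbers $m_j$ and $q_j$ are found by evaluating $f_j(x^{O,c})$ at $c=0$ and $c=1$. We then sort at most $N+1$ numbers and make at most $2N+3$ forward passes. All the test colours are rationals of polynomial bit length, so the total time is polynomial. This proves Theorem~\ref{th:uniform}. \hfill$\square$

\subsection{Example: A Path with Three Vertices}

\subsubsection{Setup}

Let $D$ be the path $1\to2\to3$ and let $k=2$. Then
\[
\Psi_{D,2}(x)=\sign\bigl(-2-\sign(x_1-x_2)-\sign(x_2-x_3)\bigr),
\]
which is $+1$ exactly when $x_1<x_2<x_3$. Take the image $(0,255,1)$, whose label is $-1$, and windows of size $1\times1$.

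\subsubsection{Analysis of the Test Colours}

When the middle pixel has colour $c$, the pre-activations are $-c$ and $c-1$. Thus $r_1=0$ and $r_2=1$, and the algorithm finds a change of label at $c=1/2$.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Colour $c$ & $-1$ & $0$ & $1/2$ & $1$ & $2$\\
\hline
$\sign(-c)$ & $+1$ & $+1$ & $-1$ & $-1$ & $-1$\\
$\sign(c-1)$ & $-1$ & $-1$ & $-1$ & $+1$ & $+1$\\
\hline
Label of $(0,c,1)$ & $-1$ & $-1$ & $+1$ & $-1$ & $-1$\\
\hline
\end{tabular}
\end{center}

The example shows why two steps of our proofs differ from those of~\cite{gd}. For Problem~3, that paper tests only the breakpoints and one colour $0.1$ below the smallest. Here these are $-0.1$, $0$ and $1$ for the middle pixel, and $254.9$ and $255$ for each outer pixel. All of them give the label $-1$, so the network would wrongly be declared robust. The open intervals have to be tested as well.

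For Problem~2, the certificate in~\cite{gd} is a $\pm1$ vector with label $+1$. No such vector exists here, although the instance is a yes-instance. Its only witnesses are the images $(0,c,1)$ with $0<c<1$. A proof of membership in NP has to account for such witnesses, and the vertex argument does so.

\begin{thebibliography}{99}

\bibitem{ak}
E.~Amaldi and V.~Kann.
On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems.
\emph{Theoretical Computer Science}, 209:237--260, 1998.

\bibitem{baluta}
T.~Baluta, S.~Shen, S.~Shinde, K.~S. Meel, and P.~Saxena.
Quantitative verification of neural networks and its security applications.
arXiv:1906.10395, 2019.

\bibitem{cheng}
C.-H. Cheng, G.~N\"uhrenberg, C.-H. Huang, and H.~Ruess.
Verification of binarized neural networks via inter-neuron factoring.
arXiv:1710.03107, 2017.

\bibitem{bnn}
M.~Courbariaux, I.~Hubara, D.~Soudry, R.~El-Yaniv, and Y.~Bengio.
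Binarized neural networks: Training deep neural networks with weights and activations constrained to $+1$ or $-1$.
arXiv:1602.02830, 2016.

\bibitem{fgs}
V.~Froese, M.~Grillo, and M.~Skutella.
Complexity of injectivity and verification of ReLU neural networks.
arXiv:2405.19805, 2024.

\bibitem{gjs}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer.
Some simplified NP-complete graph problems.
\emph{Theoretical Computer Science}, 1(3):237--267, 1976.

\bibitem{gd}
H.~Goyal and S.~Dutta.
Some complexity results for robustness verification of binarized neural networks.
arXiv:2606.18918, 2026.

\bibitem{karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{katz}
G.~Katz, C.~Barrett, D.~L. Dill, K.~Julian, and M.~J. Kochenderfer.
Reluplex: An efficient SMT solver for verifying deep neural networks.
In \emph{CAV}, pages 97--117. Springer, 2017.

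\bibitem{nguyen}
T.~Nguyen.
Understanding the NP-completeness of ReLU neural network verification: Unified reductions and Lean~4 formalization.
arXiv:2612.42414.

\bibitem{sl}
M.~S\"alzer and M.~Lange.
Reachability in simple neural networks.
arXiv:2203.07941, 2022.

\end{thebibliography}
\end{document}
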